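# Mixed Nash Equilibria of Gaussian Process Games Are Sparse and Can Be Found with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Bayesian optimization* (BO) can find *mixed Nash equilibria* (NE) of games with unknown utilities once the strategy sets are discretized. As the discretization is refined, the known regret bounds deteriorate with the dimension and with the roughness of the utilities. This paper shows that the loss is not real when the utilities are drawn independently from a *Gaussian process* (GP) whose kernel is a product over the agents. For Matérn factors of any smoothness and dimension, and any number of agents, the UCB-MNE algorithm of Tay et al. (2023) incurs mixed Nash regret $\tilde{\mathcal O}(\sqrt T)$ in the continuous game with high probability. No algorithm improves on $\sqrt T$. The proof rests on an inequality that decouples the agents. The same inequality gives a structure theorem that needs no smoothness: almost surely, the continuous game has finitely many mixed NE and all of them have finite support. Their number and support sizes obey explicit bounds that hold for every discretization.

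## 1 INTRODUCTION

A continuous game need not have a pure NE, but it always has a mixed one (Glicksberg, 1952). Mixed NE are infinite-dimensional objects and can be complicated. Even a rational utility on the unit square can force the agents to play the Cantor distribution (Karlin, 1959). This is a difficulty when the utilities are unknown and costly to sample, since an agent who randomizes over a large set seems to require accurate utilities on all of it.

Tay et al. (2023) introduced the use of BO for finding mixed NE. Their algorithm, UCB-MNE, works on a discretization and incurs regret $\mathcal O(\beta_T\sqrt{T\gamma_T})$, where $\beta_T$ is a confidence width and $\gamma_T$ is the maximum information gain. To solve the underlying continuous game, the discretization must be refined as $T$ grows. For Matérn kernels, $\gamma_T$ then grows polynomially, and the exponent of the bound tends to 1 as the dimension grows or the smoothness decreases. They also observed that their running time is governed by the support sizes of the equilibria.

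Both issues lead to one question: *how complicated are the exact and approximate mixed NE of a game drawn from the learner's own prior?* We answer it for kernels that are products over the agents. These include the squared exponential kernel with which Tay et al. generate their random games. Our contributions are as follows:

- We prove an inequality that bounds the approximate NE of a GP game by the maximizers of a single Gaussian function per agent (Lemma 1).
- Assuming only continuous sample paths and a strictly positive definite kernel, we show that there are almost surely finitely many mixed NE, all finitely supported. All $\epsilon$-NE lie in boundedly many clusters of radius $\mathcal O(\sqrt\epsilon)$ (Theorems 1 and 2).
- We show that UCB-MNE incurs regret $\tilde{\mathcal O}(\sqrt T)$ in the continuous game for Matérn factors of every smoothness and dimension, and we prove a matching lower bound (Theorems 3 and 4).

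## 2 RELATED WORK

Picheny et al. (2019) and Al-Dujaili et al. (2018) proposed BO heuristics for pure NE. Tay et al. (2023) and Han et al. (2024) gave guarantees in terms of $\gamma_T$. For a single agent, a polynomial loss over $\sqrt T$ is unavoidable in the worst case over a ball of the Matérn reproducing kernel Hilbert space (RKHS) (Scarlett et al., 2017). Under a GP prior, regret $\tilde{\mathcal O}(\sqrt T)$ was obtained by Scarlett (2018) in one dimension, and by Iwazaki (2025) for smoothness $\nu$ with $2\nu+d\le\nu^2$. From the latter we borrow the idea of counting information only near the optimum. In a game, the near-optimal region depends on the opponents' mixed strategies, which in turn depend on the utilities. We know of no earlier bound of order $\sqrt T$ for mixed NE of continuous Matérn games.

Almost every finite game has finitely many NE (Wilson, 1971; Harsanyi, 1973), but with independent Gaussian entries their expected number is exponential in the number of strategies (McLennan and Berg, 2005). Continuous games of finite rank have finitely supported NE (Stein et al., 2008). Particle methods for zero-sum games take finite support as an assumption (Wang and Chizat, 2022). Arguments based on transversality need derivatives, which our sample paths need not have.

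Our main tool combines the min-max comparison of Gordon (1985) with the Wills functional, whose Gaussian form and comparison theorem appear in Vitale (1996) and Mourtada (2023). Cosson and Massoulié (2026) applied Gordon's inequality to the value of random zero-sum games. Parametrizing best responses by a projection goes back to Kohlberg and Mertens (1986).

## 3 BAYESIAN OPTIMIZATION (BO) AND GAUSSIAN PROCESSES (GP)

There are $n\ge2$ agents. Agent $i$ has a compact strategy set $\mathcal X_i\subset\mathbb R^{d_i}$ and a utility $u_i$ on $\mathcal X:=\prod_i\mathcal X_i$. The following assumption is made throughout.

**Assumption 1** *The utilities are independent centered GPs with continuous sample paths and kernel $k(x,x')=\prod_ik_i(x_i,x_i')$. Each $k_i$ is continuous, satisfies $k_i(x_i,x_i)\le1$, and has $\iint k_i\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$.*

Squared exponential and Matérn factors qualify because their spectral densities are positive.

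In iteration $t$, the learner selects $\tilde x_t\in\mathcal X$ and observes each $u_i(\tilde x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. We write $\mu_{i,t}$ for the posterior mean of $u_i$. The posterior variance is common to all agents and equals

$$\sigma_t^2(x)=\min_{c\in\mathbb R^t}\Big\|k(x,\cdot)-\sum_{l\le t}c_lk(\tilde x_l,\cdot)\Big\|^2+\sigma^2|c|^2, \tag{1}$$

where $\|\cdot\|$ is the RKHS norm and $|\cdot|$ is the Euclidean norm.

## 4 MIXED NASH EQUILIBRIA (NE)

A *mixed strategy profile* $p=(p_1,\dots,p_n)$ consists of Borel probability measures on the sets $\mathcal X_i$. Let $\mathcal P$ be the set of profiles, and extend each $u_i$ multilinearly. Define

$$\mathrm{gap}(p):=\max_i\Big(\max_{x_i\in\mathcal X_i}u_i(x_i,p_{-i})-u_i(p)\Big),\qquad s(p):=\sum_i\big(|\mathrm{supp}\,p_i|-1\big).$$

We call $p$ an *NE* if $\mathrm{gap}(p)=0$ and an *$\epsilon$-NE* if $\mathrm{gap}(p)<\epsilon$.

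We identify $p_i$ with the function $\int k_i(x_i,\cdot)\,p_i(dx_i)$ in the RKHS $\mathcal H_i$ of $k_i$. This map is injective and continuous. So $\mathcal P$ becomes a compact convex subset of $\mathcal H:=\bigoplus_i\mathcal H_i$, on which the norm metrizes weak convergence of measures. Let $\xi_i\sim\mathcal{GP}(0,k_i)$ be independent of each other and of the utilities. Define

$$w:=\sum_i\mathbb E\max_{\mathcal X_i}\xi_i<\infty,\qquad r:=\min_i\min_{p_i}\|p_i\|>0,\qquad\rho:=w/r,\qquad\kappa:=nr^{2-n}.$$

These constants depend only on the prior.

### 4.1 Decoupling the Agents

In this subsection, restrict the game to finite sets $\mathcal Z_i\subset\mathcal X_i$. The symbols $\mathcal P$, $\mathcal H$ and $\mathrm{gap}$ refer to the restricted game, while $w,r,\rho,\kappa$ keep their values. Then $\mathcal H_i$ consists of all functions on $\mathcal Z_i$, and a standard Gaussian vector in $\mathcal H_i$ is a draw from $\mathcal{GP}(0,k_i)$. The set $\mathcal P$ is a polytope, and $p$ lies in the relative interior of a face of dimension $s(p)$. Define $F(p)\in\mathcal H$ by

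$$F_i(p):=u_i(\cdot,p_{-i})\Big/\prod_{l\ne i}\|p_l\|.$$

For each fixed $p$, the vector $F(p)$ is standard Gaussian. Our first lemma controls it when $p$ is an approximate NE, and hence depends on the utilities.

Fix $\epsilon>0$. For integers $j\ge1$, put

$$\tau:=\sqrt{\kappa\epsilon},\qquad a_j:=\frac r{2\sqrt j},\qquad b_j:=\sqrt{a_j^2+\tau^2/2}.$$

Let $\xi(p):=\sum_i\int\xi_i\,dp_i$ and

$$\ell(p):=\exp\big(\xi(p)/\tau-\|p\|^2/(2\tau^2)\big),$$

so that $\mathbb E\,\ell(p)=1$.

For a nonempty face $G$ of $\mathcal P$, let $G^\perp$ be the orthogonal complement of its direction space. Its normal cone $N_G\subset G^\perp$ consists of those $z$ for which every $z_i$ is maximal at every strategy of agent $i$ used in $G$. Let $q_G$ be uniform on $G$, and let $\zeta_G$ and $g$ be standard Gaussian in $G^\perp$ and $\mathcal H$, all independent. Define a finite measure $M_j$ on $\mathcal P\times\mathcal H$ by

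$$M_j(\Omega):=\sum_G\frac{\mathrm{vol}(G)}{(\sqrt{2\pi}\,b_j)^{\dim G}}\ \mathbb E\Big[\mathbb 1_{\zeta_G\in N_G}\ \Omega\Big(q_G,\frac{a_j\zeta_G+\tau g/\sqrt2}{b_j}\Big)\Big]. \tag{2}$$

By a classical inequality for intrinsic volumes (Lemma 5), every $\theta\ge1$ satisfies

$$M_j\big(\theta^{s(q)}\big)\le e^{\theta w/b_j}\le e^{2\theta\rho\sqrt j}. \tag{3}$$

**Lemma 1** *Let $\omega$ and Borel functions $\Omega_1,\Omega_2,\dots$ map $\mathcal P\times\mathcal H$ to $[0,\infty)$. Suppose that*

$$\omega(p,z)\le\Omega_j(q,f)\,e^{\|p-q\|^2/(2\tau^2)}\quad\text{whenever }p,q\in\mathcal P\text{ and }\|z-f\|\le j\tau/r.$$

*Then*

$$\mathbb E\sup_{p:\ \mathrm{gap}(p)<\epsilon}\omega(p,F(p))\,\ell(p)\le\sum_{j\ge1}e^{2-j/2}M_j(\Omega_j).$$

The right side involves no game. By Equ. 3, its total mass is bounded independently of $\epsilon$ and of the discretization. On the left, the factor $\ell$ turns the supremum into a sum over well-separated equilibria. All proofs are in App. A. Where measurability is not evident, expectations may be read as outer expectations, since the proofs supply measurable upper bounds.

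### 4.2 Number and Support Size of the Equilibria

The next two results hold for the continuous game. They also hold for every fixed discretization, with the same constants.

**Theorem 1** *For every $\theta>1$,*

$$\mathbb E\sum_{p\ \mathrm{is\ an\ NE}}\theta^{s(p)}\le27\,e^{4\theta^2\rho^2}.$$

*In particular, almost surely there are finitely many mixed NE and each has finite support. Their expected number is at most $27e^{4\rho^2}$.*

The theorem applies even when the utilities are nowhere differentiable. The order $\rho^2$ of the exponent is optimal up to a logarithmic factor. Indeed, an $m\times m$ game with independent Gaussian entries has $\rho^2\le8m\ln m$ and $e^{\Theta(m)}$ equilibria in expectation (McLennan and Berg, 2005).

**Theorem 2** *Let $\epsilon>0$, $\delta\in(0,1)$ and $\Lambda:=30\rho^2+\ln(27/\delta)$. With probability at least $1-\delta$, both of the following hold.*

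1. *Every $\epsilon$-NE is within distance $\sqrt{2\kappa\Lambda\epsilon}$ of a profile $q$ with $s(q)\le\Lambda$.*
2. *The set of $\epsilon$-NE is covered by at most $2e^\Lambda$ balls of radius $4\sqrt{\kappa\Lambda\epsilon}$.*

Neither the sparsity nor the number of balls depends on $\epsilon$.

## 5 FINDING MIXED NE WITH SQUARE-ROOT REGRET

**Assumption 2** *Each $\mathcal X_i$ is $[0,1]^{d_i}$. Each $k_i$ is a unit-variance Matérn kernel with smoothness $\nu>0$ and arbitrary lengthscales.*

In each iteration the learner samples one pure strategy profile and reports a mixed profile $p^t$. Its *cumulative mixed Nash regret* is

$$R_T:=\sum_{t=1}^T\mathrm{gap}(p^t),$$

where deviations range over the continuous sets $\mathcal X_i$.

Let $\alpha:=\min(\nu,2)$. Let $\mathcal Z_i$ be the uniform grid of spacing $1/\lceil T^{2/\alpha}\rceil$, and let $\mathcal Z:=\prod_i\mathcal Z_i$. Set $\beta:=\sqrt{2\ln(nT^2|\mathcal Z|)}$. Algo. 1 is UCB-MNE with this grid and confidence width.

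**Algorithm 1** UCB-MNE (Tay et al., 2023). For $t=1,\dots,T$:

1. Form $\hat u_i:=\mu_{i,t-1}+\beta\sigma_{t-1}$ and $\check u_i:=\mu_{i,t-1}-\beta\sigma_{t-1}$.
2. Choose any $\tilde u_i$ with $\check u_i\le\tilde u_i\le\hat u_i$ on $\mathcal Z$. Report any NE $p^t$ of the game $\tilde u$ on $\mathcal Z$.
3. Choose an agent $j$ and a strategy $x_j^*\in\mathcal Z_j$ maximizing $\hat u_j(x_j^*,p^t_{-j})-\check u_j(p^t)$.
4. Sample at a maximizer $\tilde x_t$ of $\sigma_{t-1}$ over $\mathrm{supp}(p^t)\cup\mathrm{supp}(x_j^*,p^t_{-j})$.

Here the support of a profile is the product of the agents' supports.

Let $S_i(\epsilon)\subset\mathcal Z_i$ be the set of strategies that, in the grid game, are $\epsilon$-best responses of agent $i$ to *some* $\epsilon$-NE. Partition $\mathcal X_i$ into cubes of side $1/\lceil\epsilon^{-1/\nu}\rceil$, which we call *$\epsilon$-cells*. There are about $\epsilon^{-d_i/\nu}$ of them, but very few matter.

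**Lemma 2** *Under Assumption 2, there is a constant $C_0$ with the following property. For every $\delta\in(0,1)$ and all sufficiently large $T$, with probability at least $1-\delta$, the set $S_i(\epsilon)$ meets at most $(\ln T)^{C_0}$ of the $\epsilon$-cells, for all $i$ and all dyadic $\epsilon\in[T^{-1/2},1]$.*

When its confidence width is of order $\epsilon$, UCB-MNE samples only in $\prod_iS_i(\epsilon)$. Each product of cells absorbs $\tilde{\mathcal O}(\epsilon^{-2})$ such samples. This gives the main result.

**Theorem 3** *Under Assumption 2, there is a constant $C_1$ with the following property. For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for every $T\ge3$, Algo. 1 satisfies*

$$R_T\le C_\delta\sqrt T\,(\ln T)^{C_1}$$

*with probability at least $1-\delta$.*

The bound holds however the algorithm selects among games and equilibria in step 2. It is optimal up to the logarithmic factor.

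**Theorem 4** *Under Assumption 2, there is a constant $c>0$ such that every learner satisfies $\mathbb P(R_T\ge c\sqrt T)\ge c$ for every $T\ge1$.*

## 6 DISCUSSION

For one agent's strategy set alone, $\gamma_T$ has order $T^{d_i/(2\nu+d_i)}$ up to logarithms (Scarlett et al., 2017; Vakili et al., 2021). An analysis through $\sqrt{T\gamma_T}$ therefore gives at best $T^{(\nu+d_i)/(2\nu+d_i)}$. For $\nu=5/2$ and $d_i=5$, this corresponds to $\epsilon^{-4}$ samples for an $\epsilon$-NE. Theorem 3 gives $\tilde{\mathcal O}(\epsilon^{-2})$ in every case.

The results have limits:

- They concern draws from the prior. They do not improve worst-case bounds over an RKHS ball, which is the setting of Tay et al.
- The constants and the power of the logarithm depend on the prior, including $n$ and the dimensions, and can be large. We do not make the dependence on $\delta$ explicit or bound the expected regret.
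- The proof uses independence across agents and the product form of $k$. It does not cover zero-sum priors, or a Matérn kernel that is isotropic on the joint space.

## 7 CONCLUSION

Under a product GP prior, the mixed NE of a continuous game are finite in number and have finite support, however rough the utilities are. For Matérn factors, this sparsity extends to the best responses that a learner must examine, so mixed NE can be found at the rate $\sqrt T$. Whether the same holds for correlated utilities or non-product kernels is left open.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *Proc. NeurIPS*.

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Al-Dujaili, A., Hemberg, E., and O'Reilly, U.-M. (2018). Approximating Nash equilibria for black-box games: A Bayesian optimization approach. arXiv:1804.10586.

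Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Cosson, R. and Massoulié, L. (2026). The value of random zero-sum games. arXiv:2601.07759.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS*, 3:170–174.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289.

Han, M., Zhang, F., and Chen, Y. (2024). No-regret learning of Nash equilibrium for black-box games via Gaussian processes. In *Proc. UAI*.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. *Int. J. Game Theory*, 2:235–250.

Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *Proc. NeurIPS*.

Karlin, S. (1959). *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. II. Addison-Wesley.

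Kohlberg, E. and Mertens, J.-F. (1986). On the strategic stability of equilibria. *Econometrica*, 54:1003–1037.

McLennan, A. and Berg, J. (2005). Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior*, 51:264–295.

McMullen, P. (1991). Inequalities between intrinsic volumes. *Monatsh. Math.*, 111:47–53.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Picheny, V., Binois, M., and Habbal, A. (2019). A Bayesian optimization approach to find Nash equilibria. *J. Global Optimization*, 73:171–192.

Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. In *Proc. ICML*.

Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. In *Proc. COLT*.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.

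Stein, N. D., Ozdaglar, A., and Parrilo, P. A. (2008). Separable and low-rank continuous games. *Int. J. Game Theory*, 37:475–504.

Tay, S. S., Nguyen, Q. P., Foo, C. S., and Low, B. K. H. (2023). No-regret sample-efficient Bayesian optimization for finding Nash equilibria with unknown utilities. In *Proc. AISTATS*.

Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. In *Proc. AISTATS*.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.*, 24:2172–2178.

Wang, G. and Chizat, L. (2022). An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280.

Wilson, R. (1971). Computing equilibria of N-person games. *SIAM J. Appl. Math.*, 21:80–87.

## A PROOFS

### A.1 Proof of Lemma 1

**Step 1: comparison.** Let $\mathcal J$ be the set of pairs $(p,z)$ such that $\omega(p,z)>0$ and

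$$\langle z,q-p\rangle\le\tau^2/r\quad\text{for all }q\in\mathcal P. \tag{4}$$

If $p$ is an $\epsilon$-NE, then $\langle F(p),q-p\rangle\le n\epsilon r^{1-n}=\tau^2/r$. So the supremum in the lemma is at most

$$\sup_{(p,z)\in\mathcal J}\omega(p,z)\,\ell(p)\,e^{-r\|F(p)-z\|/\tau}.$$

This expression is continuous in the triple $(p,z,\omega(p,z))$, and these triples form a separable set. By monotone convergence, it suffices to bound the expected maximum over an arbitrary finite set $I\subset\mathcal J$.

Let $f,g'$ be independent standard Gaussian vectors in $\mathcal H$. For $(p,z)\in I$ and unit vectors $v\in\mathcal H$, put

$$A_{p,z,v}:=\frac{\xi(p)-r\langle F(p),v\rangle}\tau,\qquad B_{p,z,v}:=\frac{\sqrt2\langle g',p\rangle-r\langle f,v\rangle}\tau.$$

Given $p,p'$, let $c_l\in[-1,1]$ be the cosine of the angle between $p_l$ and $p'_l$. Assumption 1 gives

$$\mathbb E\big(\langle F(p),v\rangle-\langle F(p'),v'\rangle\big)^2=\|v-v'\|^2+2\sum_i\langle v_i,v_i'\rangle\Big(1-\prod_{l\ne i}c_l\Big).$$

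We have $1-cc'\le(1-c)+(1-c')$ for $c,c'\in[-1,1]$. We also have $2\|p_l\|\|p'_l\|(1-c_l)\le\|p_l-p'_l\|^2$. Hence

$$0\le2\Big(1-\prod_{l\ne i}c_l\Big)\le\frac{\|p-p'\|^2}{r^2}.$$

Since $\sum_i|\langle v_i,v_i'\rangle|\le1$, the mean square increments of $A$ are at most those of $B$, with equality when $p=p'$.

Apply Lemma 4 with outer index $(p,z)$, inner index $v$ in a finite set, and offsets $\ln\omega(p,z)+r\langle z,v\rangle/\tau+r^2/(2\tau^2)$. Let the finite set increase to a dense subset of the unit sphere. By dominated convergence,

$$\mathbb E\max_I\ \omega(p,z)\,\ell(p)\,e^{-r\|F(p)-z\|/\tau}\le\mathbb E\int_{\mathcal H}\max_I\ \omega(p,z)\,\varphi(y-p)\,e^{-r\|f-z\|/\tau}\,dy. \tag{5}$$

Here $\varphi$ is the density of $y=\tau g'/\sqrt2$, and we used $\varphi(y-p)/\varphi(y)=\exp(\sqrt2\langle g',p\rangle/\tau-\|p\|^2/\tau^2)$.

**Step 2: projection.** Let $\Pi$ be the nearest-point projection onto $\mathcal P$. Fix $y$, $f$ and $(p,z)\in I$. Choose $j$ with $j-1\le r\|f-z\|/\tau<j$, and set

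$$q:=\Pi(y+a_jf),\qquad D:=\|p-q\|/\tau.$$

The projection satisfies $\langle y+a_jf-q,p-q\rangle\le0$. Together with Equ. 4, this gives

$$\langle y-q,p-q\rangle\le a_j\langle f,q-p\rangle\le\frac{a_j\tau^2}r(1+jD)\le\frac{\tau^2}2\big(1+\sqrt jD\big).$$

Therefore

$$\ln\frac{\varphi(y-p)}{\varphi(y-q)}=\frac{2\langle y-q,p-q\rangle}{\tau^2}-D^2\le1+\frac j2-\frac{D^2}2.$$

Also $\omega(p,z)\le\Omega_j(q,f)e^{D^2/2}$ and $e^{-r\|f-z\|/\tau}\le e^{1-j}$. The integrand in Equ. 5 is thus at most

$$\sum_{j\ge1}e^{2-j/2}\,\Omega_j\big(\Pi(y+a_jf),f\big)\,\varphi\big(y-\Pi(y+a_jf)\big).$$

**Step 3: integration.** In the $j$-th term, substitute $x=y+a_jf$ and write $\eta:=x-\Pi x$. By Bayes' rule, the product of $\varphi(\eta-a_jf)$ and the standard Gaussian density of $f$ equals the product of

- the $\mathcal N(0,b_j^2\,\mathrm{Id})$ density at $\eta$, and
- the $\mathcal N\big(a_j\eta/b_j^2,\ \tau^2\,\mathrm{Id}/(2b_j^2)\big)$ density at $f$.

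The sets $\mathrm{relint}(G)+N_G$ partition $\mathcal H$. On each of them, $\Pi x\in G$ and $\eta\in N_G$ are orthogonal coordinates. Substituting $\eta=b_j\zeta_G$ shows that the $j$-th term integrates to $e^{2-j/2}M_j(\Omega_j)$. ∎

### A.2 Proofs of Theorems 1 and 2

Define

$$\omega_\tau(p):=\inf_{q:\ s(q)<\infty}\theta^{s(q)}e^{\|p-q\|^2/(2\tau^2)},\qquad W_\epsilon:=\mathbb E_\xi\sup_{\mathrm{gap}(p)<\epsilon}\omega_\tau(p)\,\ell(p).$$

For a finite restriction of the game, apply Lemma 1 with $\Omega_j(q,f)=\theta^{s(q)}$. By Equ. 3 and $2\theta\rho\sqrt j\le j/4+4\theta^2\rho^2$, its right side is at most

$$\frac{e^2}{e^{1/4}-1}\,e^{4\theta^2\rho^2}\le27e^{4\theta^2\rho^2}.$$

Now let finite sets $\mathcal Z_i$ increase to dense subsets of $\mathcal X_i$. The profiles supported on them become dense in the open set $\{\mathrm{gap}<\epsilon\}$. Any such profile in that set is an $\epsilon$-NE of the restricted game. The function $\ell$ is continuous, and so is $\ln\omega_\tau$, being an infimum of uniformly Lipschitz functions. Monotone convergence gives

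$$\mathbb EW_\epsilon\le27e^{4\theta^2\rho^2}. \tag{6}$$

Fix the utilities. Let $p^1,\dots,p^N$ be $\epsilon$-NE at pairwise distance at least $\Delta$, and let $\varphi_\tau$ be the $\mathcal N(0,\tau^2\mathrm{Id})$ density on their linear span. Integrating over the Voronoi cells of these points gives

$$W_\epsilon\ge\int\max_l\omega_\tau(p^l)\,\varphi_\tau(y-p^l)\,dy\ge\big(1-Ne^{-\Delta^2/(8\tau^2)}\big)\sum_l\omega_\tau(p^l). \tag{7}$$

*Theorem 1.* Each set $\{s\le m\}$ is closed, so $\liminf_{\tau\to0}\omega_\tau(p)\ge\theta^{s(p)}$. This includes the case $s(p)=\infty$. Applying Equ. 7 to every finite set of exact NE gives

$$\sum_{p\ \mathrm{is\ an\ NE}}\theta^{s(p)}\le\liminf_{m\to\infty}W_{1/m}.$$

Fatou's lemma and Equ. 6 give the main bound. Letting $\theta\downarrow1$ bounds the expected number of NE.

*Theorem 2.* Take $\theta=e$ and note that $4e^2<30$. By Markov's inequality, $W_\epsilon<e^\Lambda$ with probability at least $1-\delta$. On this event every $\epsilon$-NE has $\omega_\tau(p)\le W_\epsilon<e^\Lambda$, which proves part 1.

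For part 2, suppose there were $N=\lceil2e^\Lambda\rceil$ such equilibria at pairwise distance at least $4\tau\sqrt\Lambda$. Since $\omega_\tau\ge1$ and $e^\Lambda\ge27$, Equ. 7 would give $W_\epsilon\ge(1-3e^{-\Lambda})N>e^\Lambda$. So a maximal separated set has at most $2e^\Lambda$ points, and the balls around them form the cover. ∎

### A.3 Proof of Lemma 2

From now on, $L:=\ln T$ and $T$ is large. Constants $C,c>0$ may depend on the prior, $\sigma$ and $\delta$, but not on $T$ or $\epsilon$. Exponents of $L$ do not depend on $\delta$. The smooth case needs a preliminary lemma.

**Lemma 3** *Let $\nu>2$. Almost surely there are $m\in\mathbb N$ and $\lambda,\epsilon_0>0$ with the following property. For every $2\epsilon_0$-NE $p$ of the continuous game and every $i$, there is a set $E\subset\mathcal X_i$ of at most $m$ points such that each $x\in\mathcal X_i$ has some $x'\in E$ with*

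$$u_i(x,p_{-i})\le u_i(x',p_{-i})-\lambda|x-x'|^2.$$

**Proof** The spectral measure of $k$ has a finite moment of some order above 4. So the utilities are almost surely in $C^{2,\eta}$ for some fixed $\eta>0$ (Adler and Taylor, 2007).

Call a maximizer of $U_i:=u_i(\cdot,p_{-i})$ *nondegenerate* if two conditions hold on the open face of the cube that contains it: the Hessian along the face is nonsingular, and every partial derivative normal to the face is nonzero. We first show that almost surely all maximizers at all NE are nondegenerate. The argument is of Bulinskaya's type (Azaïs and Wschebor, 2009).

By Theorem 1, only finitely supported NE need to be considered. A *configuration* lists, for each $i$, distinct points $x_{i,1},\dots,x_{i,m_i}$ in prescribed open faces $O_{i,l}$, together with probability weights on them. Zero weights are allowed, so a degenerate maximizer can always be put on the list. The configurations are covered by countably many compact sets $\mathcal K$, each with fixed $m_i$ and $O_{i,l}$, and each lying in a space of dimension

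$$D:=\sum_i(m_i-1)+\sum_{i,l}\dim O_{i,l}.$$

Let $\Phi\in\mathbb R^D$ collect the differences $U_i(x_{i,l})-U_i(x_{i,1})$ for $l\ge2$ and the gradients along the faces. Let $\Psi$ collect the normal derivatives and the distinct entries of the Hessians along the faces. For a fixed configuration, the $U_i$ are independent nonzero multiples of Matérn GPs. Their spectral densities are positive, so $(\Phi,\Psi)$ has a nonsingular covariance. By continuity, its density is bounded uniformly on $\mathcal K$.

A degenerate maximizer at an NE yields a configuration with $\Phi=0$ and with $\Psi$ in a fixed closed null set. Restrict to the event that the $C^{2,\eta}$ norms are at most a given number. Then $\Phi$ is Lipschitz in the configuration, and $\Psi$ is bounded and Hölder. Take an $h$-net of $\mathcal K$ with $\mathcal O(h^{-D})$ points. At some net point, $|\Phi|=\mathcal O(h)$ and $\Psi$ is within $\mathcal O(h^\eta)$ of a compact null set. At each net point this has probability $o(h^D)$, uniformly. A union bound and $h\to0$ prove the claim.

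Nondegenerate maximizers are isolated, so $U_i$ has finitely many at each NE. Let $U$ be close to $U_i$ in $C^2$, and take a small box around one maximizer. For $x$ in the box, let $x^\circ$ be its projection onto the maximizer's face. The normal derivatives give $U(x)\le U(x^\circ)-c|x-x^\circ|$. On the face, $U$ is strongly concave within the box, so its maximizer $x'$ there satisfies $U(x^\circ)\le U(x')-c|x^\circ-x'|^2$. Outside the boxes, $U$ is below its maximum by a constant. So the required inequality holds, with uniform constants, on a $C^2$ neighborhood of $U_i$.

Finally, $p\mapsto u_i(\cdot,p_{-i})$ is continuous into $C^2$, and there are finitely many NE. By compactness, $\mathrm{gap}$ is bounded away from zero outside any neighborhood of them. ∎

**Proof of Lemma 2.** If $\nu\le2$, set $\epsilon_0:=1$. If $\nu>2$, choose deterministic $m,\lambda,\epsilon_0$, and a bound on the $C^1$ norms of the utilities, that are valid on an event of probability at least $1-\delta/2$. For $\epsilon>\epsilon_0$ the total number of cells is bounded. So fix $i$ and a dyadic $\epsilon\in[T^{-1/2},\epsilon_0]$, and work in the grid game.

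Define $\mathcal G\subset\mathcal H$ as follows. If $\nu\le2$, let $\mathcal G:=\mathcal H$. If $\nu>2$, let $z\in\mathcal G$ when there is a set $E\subset\mathcal Z_i$ of at most $m$ points such that each $x\in\mathcal Z_i$ has some $x'\in E$ with

$$z_i(x)\le z_i(x')-\lambda|x-x'|^2+\epsilon.$$

On the event above, rounding to the grid changes utilities by $\mathcal O(1/T)=o(\epsilon)$. Since also $r^{n-1}\le\prod_{l\ne i}\|p_l\|\le1$, Lemma 3 shows that $F(p)\in\mathcal G$ for every $\epsilon$-NE $p$ of the grid game.

**Step 1: transfer.** Let $Y_j(f)$ be the set of $x\in\mathcal Z_i$ that maximize $z_i$ to within $\epsilon r^{1-n}$ for some $z\in\mathcal G$ with $\|z-f\|\le j\tau/r$. Let $N_j(f)$ be the number of cells that $Y_j(f)$ meets.

For $K\ge1$, mark each cell independently with probability $1/K$. Given the marks, apply Lemma 1 with the following functions:

- $\omega(p,z)$ indicates that $z\in\mathcal G$ and that some point of a marked cell maximizes $z_i$ to within $\epsilon r^{1-n}$.
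- $\Omega_j(q,f)$ indicates that $Y_j(f)$ meets a marked cell.

A set that meets at least $K$ cells meets a marked one with probability at least $1/2$. Using $\mathbb E\,\ell(p)=1$ and averaging over the marks gives

$$\mathbb P\big(S_i(\epsilon)\text{ meets at least }K\text{ cells, and }F(p)\in\mathcal G\text{ for all }\epsilon\text{-NE }p\big)\le2\sum_je^{2-j/2}M_j\big(\min(1,N_j/K)\big). \tag{8}$$

By Equ. 3, the measure $\sum_je^{2-j/2}M_j$ has bounded mass, and the terms with $j>L$ have mass $\mathcal O(T^{-1/4})$.

We claim the following for $j\le L$, outside an exceptional set of total mass $\mathcal O(L^{-2})$. There is a set $E$ of at most $L+1$ points such that every $x\in Y_j(f)$ has some $x'\in E$ with

$$|x-x'|^\alpha\le L^C\big(\epsilon+\sqrt\epsilon\,\|k_i(x,\cdot)-k_i(x',\cdot)\|\big). \tag{9}$$

Assume the claim. By Lemma 6(a), the norm in Equ. 9 is at most $C|x-x'|^{\alpha/2}$. Solving the quadratic inequality gives $|x-x'|\le L^C\epsilon^{1/\alpha}\le L^C\epsilon^{1/\nu}$. Hence $N_j\le L^{C'}$ for a constant $C'$. With $K:=L^{C'+2}$, the right side of Equ. 8 is $\mathcal O(L^{-2})$. A union bound over the $\mathcal O(L)$ pairs $(i,\epsilon)$ proves the lemma.

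**Step 2: the claim for $\nu>2$.** If $Y_j(f)$ is nonempty, fix one $z^0\in\mathcal G$ with $\|z^0-f\|\le j\tau/r$ and take its set $E$. Every $z$ in the definition of $Y_j(f)$ satisfies $\|z-z^0\|\le2L\tau/r$. Let $x$ nearly maximize $z_i$, and let $x'\in E$ be the point assigned to $x$ by $z^0$. Then

$$\lambda|x-x'|^2\le z^0_i(x')-z^0_i(x)+\epsilon\le\epsilon+\epsilon r^{1-n}+\frac{2L\tau}r\|k_i(x,\cdot)-k_i(x',\cdot)\|.$$

This is Equ. 9, with no exceptional set.

**Step 3: the claim for $\nu\le2$.** Use the representation in Equ. 2. By Equ. 3 with $\theta=e$, faces of dimension above $L$ have total mass $\mathcal O(1/T)$. By a union bound over pairs of grid points, outside a further mass $\mathcal O(1/T)$ we have

$$|g_i(x)-g_i(x')|\le C\sqrt L\,\|k_i(x,\cdot)-k_i(x',\cdot)\|\quad\text{for all }x,x'\in\mathcal Z_i. \tag{10}$$

Fix a face $G$ of dimension at most $L$. Let $E\subset\mathcal Z_i$ be the strategies of agent $i$ used in $G$, so that $|E|\le L+1$. We construct $\psi\in\mathcal H_i$ with

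$$\psi=0\text{ on }E,\qquad\psi(x)\ge\mathrm{dist}(x,E)^\nu\text{ on }\mathcal Z_i,\qquad\|\psi\|\le CL^2.$$

Let $h$ run through the $\mathcal O(L)$ successive doublings of the grid spacing up to $\sqrt{d_i}$, starting with the spacing itself. Cover $\{h\le\mathrm{dist}(\cdot,E)<2h\}$ by $C|E|$ balls of radius $h/4$ centered in that set. For each ball, take a nonnegative smooth bump that equals $(2h)^\nu$ on the ball and vanishes outside its double. Each bump vanishes on $E$ and has norm at most $C$ by Lemma 6(b). Let $\psi$ be their sum, restricted to the grid.

Let $v\in\mathcal H$ have $i$-th component $-\psi$ and all other components zero. Then $v\in N_G$, so $N_G+\lambda'v\subset N_G$, where $\lambda':=L^{-5}$. The Gaussian shift formula and $1-e^{-x}\le x$ give, for any $A>0$,

$$\begin{aligned}\mathbb P\big(\zeta_G\in N_G\setminus(N_G+\lambda'v)\big)&\le\mathbb E\big[\mathbb 1_{\zeta_G\in N_G}\big(\lambda'\langle\zeta_G,v\rangle+\lambda'^2\|v\|^2/2\big)\big]\\&\le\big(\lambda'\|v\|A+\lambda'^2\|v\|^2\big)\,\mathbb P(\zeta_G\in N_G)+\lambda'\|v\|e^{-A^2/2}.\end{aligned}$$

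There are at most $e^{CL^2}$ faces of dimension at most $L$. Each has coefficient at most $(C\sqrt L)^L$ in Equ. 2, because $\mathcal P$ has bounded diameter and $b_j\ge r/(2\sqrt L)$. Take $A$ to be a large constant times $L$. Summing over faces and over $j\le L$, the event above has total mass $\mathcal O(L^{-2})$.

Outside this event, $\zeta_G-\lambda'v\in N_G$. So the nearest point $x'\in E$ to any $x\in\mathcal Z_i$ satisfies

$$\zeta_{G,i}(x)\le\zeta_{G,i}(x')-\lambda'|x-x'|^\nu.$$

We have $a_j/b_j\ge c/\sqrt L$ and $1/b_j\le C\sqrt L$. Let $z$ be as in the definition of $Y_j(f)$. By Equ. 10 and $\|z-f\|\le L\tau/r$, the increment of $z_i-(a_j/b_j)\zeta_{G,i}$ between $x$ and $x'$ is at most $CL\tau\|k_i(x,\cdot)-k_i(x',\cdot)\|$ in absolute value. Combining this with $z_i(x)\ge z_i(x')-\epsilon r^{1-n}$ gives Equ. 9. ∎

### A.4 Proof of Theorem 3

Bounded values of $T$ are absorbed into $C_\delta$. For large $T$, the following three events hold together with probability at least $1-\delta$:

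- The conclusion of Lemma 2 holds.
- We have $\check u_i\le u_i\le\hat u_i$ on $\mathcal Z$ in all iterations. The posteriors are Gaussian, so this fails with probability at most $nT|\mathcal Z|e^{-\beta^2/2}=1/T$.
- Rounding a strategy to the grid changes any utility by at most $T^{-1/2}$. By Lemma 6(a) and Dudley's entropy bound (Adler and Taylor, 2007), the largest such change has expectation $\mathcal O(\sqrt L/T)$.

**Step 1: where the algorithm samples.** Fix $t$, and write $p:=p^t$ and $e_t:=2\beta\sigma_{t-1}(\tilde x_t)$. On both supports in step 4 of Algo. 1, we have $\hat u_i-\check u_i\le e_t$ for all $i$. Since $p$ is an NE of $\tilde u$,

$$\hat u_j(x_j^*,p_{-j})-\check u_j(p)\le\tilde u_j(x_j^*,p_{-j})-\tilde u_j(p)+2e_t\le2e_t.$$

By the choice of $j$, every agent satisfies $\max_{\mathcal Z_i}u_i(\cdot,p_{-i})\le\check u_i(p)+2e_t$. Thus the gap of $p$ in the grid game is at most $2e_t$, and

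$$R_T\le\sqrt T+2\sum_te_t.$$

Every $x\in\mathrm{supp}\,p_i$ satisfies

$$u_i(x,p_{-i})\ge\tilde u_i(x,p_{-i})-e_t=\tilde u_i(p)-e_t\ge\check u_i(p)-e_t,$$

so it is a $3e_t$-best response. Also, $x_j^*$ is an $e_t$-best response because it maximizes $\hat u_j(\cdot,p_{-j})$. Hence $3e_t<\epsilon$ implies $\tilde x_t\in\prod_iS_i(\epsilon)$.

**Step 2: samples in one cube.** Let $Q\subset\mathcal X$ be a cube of side $h$, and let $\varsigma>0$ satisfy $h^\nu\le c\varsigma/\sqrt L$ for a small constant $c$. We show that at most $CL/\varsigma^2$ iterations have both $\tilde x_t\in Q$ and $\sigma_{t-1}(\tilde x_t)\ge\varsigma$. This is an elliptical potential argument (Abbasi-Yadkori et al., 2011).

Apply Lemma 6(c) to each factor of $k$ and telescope. This gives a constant number of nodes $y_a\in Q$ and bounded coefficient vectors $\phi(x)$ such that

$$\Big\|k(x,\cdot)-\sum_a\phi_a(x)k(y_a,\cdot)\Big\|\le Ch^\nu\quad\text{for }x\in Q.$$

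Let $\phi^1,\dots,\phi^m$ be the vectors of the iterations in question, in order. Set

$$V_l:=\mathrm{Id}+\sum_{l'<l}\phi^{l'}(\phi^{l'})^\top,\qquad v_l^2:=(\phi^l)^\top V_l^{-1}\phi^l\le C.$$

Then $\sum_l\ln(1+v_l^2)=\ln\det V_{m+1}\le CL$, so some $l$ has $v_l^2\le CL/m$. For $l'<l$, put $c_{l'}:=(\phi^{l'})^\top V_l^{-1}\phi^l$. Direct computation gives

$$\sum_{l'<l}c_{l'}^2+\Big|\phi^l-\sum_{l'<l}c_{l'}\phi^{l'}\Big|^2=v_l^2.$$

Using these coefficients in Equ. 1 yields

$$\varsigma\le Cv_l+Ch^\nu(1+\sqrt m\,v_l)\le C\sqrt{L/m}+\varsigma/2.$$

So $m\le CL/\varsigma^2$.

**Step 3: summation.** Fix a dyadic $\epsilon\in[T^{-1/2},1]$ and consider the iterations with $\epsilon/2\le3e_t<\epsilon$. By Step 1 and Lemma 2, their samples lie in $L^C$ cubes of side at most $\epsilon^{1/\nu}$. Since $\beta\le C\sqrt L$, each cube splits into $L^C$ cubes to which Step 2 applies with $\varsigma=\epsilon/(12\beta)$. So there are at most $L^C/\epsilon^2$ such iterations. They contribute at most $L^C/\epsilon\le L^C\sqrt T$ to $\sum_te_t$.

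The same count applied to all of $\mathcal X$ shows that at most $L^C$ iterations have $3e_t\ge1$, and each of them has $e_t\le2\beta$. Iterations with $3e_t<T^{-1/2}$ contribute at most $\sqrt T$. Summing over the $\mathcal O(L)$ values of $\epsilon$ completes the proof. ∎

### A.5 Proof of Theorem 4

Let $a$ and $b$ be the first coordinates of $x_1$ and $x_2$. Let $\mathcal E$ be the event that $u_1$ and $u_2$ are uniformly within $0.01$ of $(a-b)^2$ and $-(a-b)^2$, respectively. Polynomials belong to the RKHS of $k$, and hence to the support of the prior. So $\mathbb P(\mathcal E)>0$.

Set $\Delta:=\min(\sigma,1)/\sqrt T$. Let $u'$ be obtained from $u$ by adding $\Delta a$ to $u_1$. We claim that for $u\in\mathcal E$ and every $p$,

$$\mathrm{gap}_u(p)+\mathrm{gap}_{u'}(p)\ge\Delta/25. \tag{11}$$

We may assume $\mathrm{gap}_u(p)\le0.04$. Agent 1 can play $a=0$ and $a=1$ with equal probability, so $\mathbb E_p(a-b)^2\ge0.25-0.06$. Agent 2 can play $b=\mathbb E_pa$, so $\mathbb E_p(a-b)^2\le\mathrm{Var}_p(a)+0.06$. Thus $\mathrm{Var}_p(a)\ge1/8$.

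Both $p_1^\pm:=(1\pm(a-\mathbb E_pa))\,p_1$ are probability measures, and their average is $p_1$. Deviating to $p_1^-$ gains at most $\mathrm{gap}_u(p)$ in $u$, so deviating to $p_1^+$ loses at most that much. In $u'$, deviating to $p_1^+$ therefore gains at least $\Delta\,\mathrm{Var}_p(a)-\mathrm{gap}_u(p)$. This proves Equ. 11.

Let $\pi(u)$ be the probability that $R_T\ge T\Delta/50$ when the utilities are $u$. The laws of the learner's history under $u$ and $u'$ have Kullback–Leibler divergence at most $T\Delta^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Equ. 11 then gives $\pi(u)+\pi(u')\ge1/2$ on $\mathcal E$.

The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mathbb E\pi(u')\le e^{\|a\|^2/2}\sqrt{\mathbb E\pi(u)}$, where $\|a\|$ is the RKHS norm of the function $x\mapsto a$. Hence

$$\mathbb E\pi(u)+e^{\|a\|^2/2}\sqrt{\mathbb E\pi(u)}\ge\mathbb P(\mathcal E)/2.$$

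So $\mathbb E\pi(u)$ is bounded below independently of $T$ and of the learner. ∎

### A.6 Other lemmas

The first lemma is a variant of Gordon's inequality. With a single inner index, it is the comparison theorem of Mourtada (2023).

**Lemma 4** *Let $A$ and $B$ be centered Gaussian vectors indexed by a finite set $I\times V$. Suppose that*

$$\mathbb E(A_{a,v}-A_{a',v'})^2\le\mathbb E(B_{a,v}-B_{a',v'})^2,$$

*with equality when $a=a'$. Then, for any real offsets $m_{a,v}$,*

$$\mathbb E\exp\max_a\min_v\big(m_{a,v}+A_{a,v}-\tfrac12\mathrm{Var}A_{a,v}\big)\le\mathbb E\exp\max_a\min_v\big(m_{a,v}+B_{a,v}-\tfrac12\mathrm{Var}B_{a,v}\big).$$

**Proof** For $\lambda\ge1$, let

$$H(x):=\Big(\sum_a\Big(\sum_ve^{-\lambda x_{a,v}}\Big)^{-1}\Big)^{1/\lambda}.$$

Each summand over $a$ is increasing in its variables, and the outer power is concave. So $\partial_{a,v}\partial_{a',v'}H\le0$ when $a\ne a'$. Also $H(x+c\mathbf 1)=e^cH(x)$, so $\sum_{\iota'}\partial_\iota\partial_{\iota'}H=\partial_\iota H$ for every index $\iota$.

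Take $A$ and $B$ independent, and let $Z^t:=\sqrt{1-t}\,A+\sqrt t\,B$. Gaussian integration by parts and the last identity give

$$\frac d{dt}\,\mathbb EH\big(m+Z^t-\tfrac12\mathrm{Var}Z^t\big)=-\frac14\sum_{\iota,\iota'}\Big(\mathbb E(B_\iota-B_{\iota'})^2-\mathbb E(A_\iota-A_{\iota'})^2\Big)\,\mathbb E\,\partial_\iota\partial_{\iota'}H\ge0,$$

where the variance is taken coordinatewise. Integrate over $t\in[0,1]$ and let $\lambda\to\infty$. All interchanges are justified because $H$ and its derivatives grow at most exponentially. ∎

**Lemma 5** (Schneider, 2014; McMullen, 1991; see also Mourtada, 2023, Sec. 2) *The intrinsic volumes of a polytope $K$ are*

$$V_l(K)=\sum_{\dim G=l}\mathrm{vol}(G)\,\mathbb P(\zeta_G\in N_G).$$

*They satisfy $V_1(K)=\sqrt{2\pi}\,\mathbb E\max_{p\in K}\langle g,p\rangle$, and $\sum_lx^lV_l(K)\le e^{xV_1(K)}$ for all $x\ge0$.*

Equ. 3 is the case $x=\theta/(\sqrt{2\pi}\,b_j)$.

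**Lemma 6** *Under Assumption 2, the following hold for each $i$.*

*(a) $\|k_i(x,\cdot)-k_i(x',\cdot)\|\le C|x-x'|^{\alpha/2}$.*

*(b) For a fixed smooth compactly supported $\chi$ and $0<h\le\sqrt{d_i}$, the function $\chi((\cdot-x)/h)$ has norm at most $Ch^{-\nu}$.*

*(c) Every cube $Q\subset\mathcal X_i$ of side $h$ contains a constant number of nodes $y_a$, with coefficients $|\phi_a(x)|\le C$, such that $\|k_i(x,\cdot)-\sum_a\phi_a(x)k_i(y_a,\cdot)\|\le Ch^\nu$ for $x\in Q$.*

**Proof** These are standard consequences of the spectral density $S(\eta)\asymp(1+|\eta|^2)^{-\nu-d_i/2}$. The embedding of a signed measure $\mu$ has squared norm $\int|\hat\mu|^2S$. The restriction of a function $\psi$ on $\mathbb R^{d_i}$ has squared norm at most $C\int|\hat\psi|^2/S$.

For (a), use $|\hat\mu(\eta)|^2\le4(|\eta||x-x'|)^\alpha$ and $\alpha<2\nu$. Part (b) follows by scaling.

For (c), use tensor Lagrange interpolation of degree $\lceil\nu\rceil$ at equispaced nodes of $Q$. The error functional is a measure on $Q$ of bounded total variation that annihilates polynomials of degree at most $\lceil\nu\rceil$. Hence $|\hat\mu(\eta)|\le C\min\{1,(h|\eta|)^{\lceil\nu\rceil+1}\}$, and so $\int|\hat\mu|^2S\le Ch^{2\nu}$. ∎
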